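# What Small Losses Can Certify in Iterative Tilting: Memorization Simulates Sample-Based Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative tilting moves a generative model toward rare high-reward sequences by retraining it on improved versions of its own samples. We ask whether a guarantee stated only in terms of per-phase training losses can show that this training helps. Our main theorem covers every scheme that builds each training example from a bounded number of samples of earlier models. If each model is replaced by a polynomial-size list of stored samples, the output is close to a mixture of the outputs of low-loss training runs. No mixing, stability or coverage assumption is needed. Hence, for these schemes, any guarantee that tolerates inverse-polynomial losses transfers to a training-free algorithm of polynomial cost. For likelihood-corrected schemes with reversible Markov moves, such a guarantee at every phase transfers to simulated tempering.

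We then identify a property of the learner that does give exponential gains. Suppose that training on data within total variation $\eta$ of each intermediate target yields excess cross-entropy at most $C\eta$, and that the base likelihood is available. Then corrected tilting reaches accuracy $\eta$ at cost $e^{(1+o(1))C}$ up to polynomial factors, and this exponent is optimal.

## 1 Introduction

Given a pretrained distribution $p_0$ and a black-box reward $r$, reward-based fine-tuning aims to sample from

$$p^A(x)\propto p_0(x)\,e^{Ar(x)} .$$

The difficult case is the rare-event regime, in which reweighting samples of $p_0$ takes exponentially many draws. Iterative tilting divides $A$ into $J$ increments and trains a new model after each one (Potaptchik et al., 2025; Pachebat et al., 2025; Y. Chen et al., 2026). Iterative Value-Guided Tilting (IVT; Anonymous, 2026) does so for masked diffusion models by alternating a critic fit with a distillation step.

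The analysis of IVT bounds the final KL error by $\widetilde C_J\,\varepsilon^{2^{-J}}$, where $\varepsilon$ controls the losses of all phases. It also assumes bounded density ratios between each model and its target, so it presupposes that the rare region is never lost. One would like to drop that assumption and tolerate losses of inverse-polynomial size, perhaps after adding replay, mutation or importance corrections. For broad classes of schemes, we show that this is possible only on problems that can already be solved without training.

Our contributions are threefold.

- **Memorization simulates training.** Suppose each training example is built from at most $T$ samples of earlier models. Storing $M$ examples in place of each model then imitates a random training run with average loss $\widetilde O(TL^2/\sqrt M)$, where $L$ is the sequence length (Theorem 3.1). Every loss-only guarantee for such a scheme therefore transfers to a particle algorithm.
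- **Likelihood corrections do not remove the obstruction.** For schemes that only reweight, including IVT, a loss-only guarantee transfers to one round of importance resampling from $p_0$ (Proposition 4.1). For corrected schemes with reversible moves, a loss-only guarantee at every phase transfers to simulated tempering (Theorem 4.2).
- **Robustness of the learner does remove it.** If the learner loses at most $C\eta$ nats when its data are wrong by $\eta$, and the base denoiser is exact, corrected tilting succeeds with no coverage or mixing assumption. Its cost is exponential only in $C$, with an optimal exponent (Theorem 5.1 and Proposition 5.2).

**Notation.** Sequences lie in $\mathsf X=\mathsf V^L$ with $|\mathsf V|\ge2$, and $b=\log|\mathsf X|$. We assume that $p_0$ has full support and that $0\le r\le B$. Set $a_j=jA/J$, $p_j\propto p_0e^{a_jr}$ and $\Delta=AB/J$. Thus $p_J=p^A$ and $e^{-\Delta}\le p_j/p_{j-1}\le e^{\Delta}$.

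We write $H$ for entropy, $I$ for mutual information, $p\wedge q$ for the pointwise minimum and $\|\pi\|$ for total mass. The squared Hellinger distance $\mathrm{Hel}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ is bounded by both $\mathrm{KL}(p\|q)$ and $2\,\mathrm{TV}(p,q)$. The notation $\widetilde O$ hides logarithmic factors.

*Importance resampling* from $q$ toward $p$ with $n$ candidates draws $n$ independent samples from $q$ and keeps one with probability proportional to $p/q$.

## 2 Preliminaries on iterative tilting

**Masked diffusion and its loss.** A denoiser $\mathbf d$ assigns a distribution $\mathbf d^\ell(z)$ on $\mathsf V$ to each masked position $\ell\in\mathcal M(z)$ of a partially masked sequence $z$. Without discretization error, generation reveals the positions in a uniformly random order $\sigma$. Let $Q_{\mathbf d}$ be the joint law of $\sigma$ and the output. Its probabilities are products of $L$ denoiser outputs, divided by $L!$.

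Let $\mathbf d_p$ be the exact denoiser of a law $p$. For a noise schedule $\alpha_t$ decreasing from $1$ to $0$, the excess denoising cross-entropy is

$$\mathcal L(p;\mathbf d)=\int_0^1\frac{-\dot\alpha_t}{1-\alpha_t}\,\mathbb E\sum_{\ell\in\mathcal M(X_t)}\mathrm{KL}\big(\mathbf d_p^\ell(X_t)\,\|\,\mathbf d^\ell(X_t)\big)\,dt,\qquad X_0\sim p .$$

The following identities are standard (Ou et al., 2025) and are recalled in Section B.1:

$$\mathcal L(p;\mathbf d)=\mathrm{KL}(\mathrm{Unif}\otimes p\,\|\,Q_{\mathbf d}),\qquad \mathcal L(p;\mathbf d_q)=\mathrm{KL}(p\|q).\tag{1}$$

**Schemes, runs and certificates.** A *scheme* specifies, for each phase $j\in[J]$, a teacher distribution

$$\nu_j=\Gamma_j(q_1,\dots,q_{j-1})$$

as a function of the laws of the earlier models. The maps $\Gamma_j$ may depend on $q_0:=p_0$ and on $r$. A *run* is any sequence of laws $(q_1,\dots,q_J)$. In view of (1), we call $\varepsilon_j=\mathrm{KL}(\nu_j\|q_j)$ its *losses*.

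**Definition 2.1.** A scheme is *$(\varepsilon,\eta)$-certified* on the instance $(p_0,r,A)$ if every run with $\max_j\varepsilon_j\le\varepsilon$ satisfies $\mathrm{TV}(q_J,p^A)\le\eta$. It is *certified at every phase* if every such run satisfies $\mathrm{TV}(q_j,p_j)\le\eta$ for all $j$.

This is what we mean by a loss-only guarantee. It may rely on any property of the instance, but it knows the trained models only through their losses. Such guarantees exist, for example when each phase ends with a rapidly mixing chain.

**IVT as a scheme.** IVT has teachers $\nu_j\propto q_{j-1}e^{Ar/J}$. Given a run, take $\mathbf d_{q_j}$ as the models and use exact critics. The initialization and critic errors are then zero, and the IVT distillation target is $\mathbf d_{\nu_j}$ (Anonymous, 2026, Proposition 3.1).

Since $q_{j-1}\le e^\Delta\nu_j$, the KL distillation loss of IVT is at most $e^\Delta\varepsilon_j$. By Pinsker's inequality, its quadratic loss is at most $2e^\Delta\varepsilon_j$. Any error bound that uses only a bounded reward and these losses (assumptions H1–H4 of that paper) therefore gives a certificate.

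## 3 Simulating training by memorization

**A1 (Sample-based teachers).** There are $T\ge1$ and $\tau\ge0$ with the following property. For each $j$ there are indices $i_1,\dots,i_{T_j}\in[j-1]$, with $T_j\le T$ and repetitions allowed, and a Markov kernel $G_j$ from $\mathsf X^{T_j}$ to $\mathsf X$, such that for all laws $q_1,\dots,q_{j-1}$,

$$\mathrm{TV}\big(\Gamma_j(q_1,\dots,q_{j-1}),\ (q_{i_1}\otimes\dots\otimes q_{i_{T_j}})G_j\big)\le\tau .$$

The kernel is arbitrary and may call the reward and the pretrained model. The assumption covers best-of-$T$ selection, crossover, Markov chain moves, remasking with the pretrained denoiser, replay of earlier models, and compositions of these.

It also covers IVT. Draw $T$ samples from $q_{j-1}$, accept each with probability $e^{A(r-B)/J}$, and return the first accepted one, or the last one if none is accepted. This gives $\tau=(1-e^{-\Delta})^T$.

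Sampling the zero-loss run by direct recursion takes up to $T^J$ kernel calls. The following algorithm takes $JM$.

> **Algorithm 1: Memorization**
>
> 1. For $j=1,\dots,J$, build a pool $P_j$ of $M$ sequences, independently given the earlier pools. To build one sequence, draw a uniform element from each of $P_{i_1},\dots,P_{i_{T_j}}$, with replacement, and apply $G_j$.
> 2. Return a uniform element of $P_J$.

The empirical laws of the pools are usually not a low-loss run. When the teacher is diffuse, their loss is infinite and their total variation error is close to one. The output nevertheless behaves as if training had been accurate.

**Theorem 3.1.** *Assume A1, and let $\widehat q$ be the output law of Algorithm 1. There is a random run $(q_1,\dots,q_J)$ such that $\mathrm{TV}(\widehat q,\mathbb E q_J)\le M^{-1/2}$ and*

$$\mathbb E\sum_{j=1}^J\varepsilon_j\ \le\ \mathcal E_M:=3J\Big(b+2+\tfrac12\log M\Big)\Big(\frac{4T(b+1)}{\sqrt M}+2\tau\Big).$$

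A proof is given in Section B.2. It takes $q_j$ to be the law of a random element of $P_j$, conditioned on a few samples drawn from all the pools, including later ones. We reveal enough samples that further draws are nearly independent, yet too few to bias the creation of a typical pool member. These two properties together say that $q_j$ is close to its teacher. Errors are never propagated between phases, which is why no stability assumption appears.

**Corollary 3.2.** *If a scheme satisfies A1 and is $(\varepsilon,\eta)$-certified, then*

$$\mathrm{TV}(\widehat q,p^A)\le\eta+\mathcal E_M/\varepsilon+M^{-1/2}.$$

*In particular, for $\varepsilon,\kappa\in(0,1)$, a pool size $M=\widetilde O\big((JTb^2/(\kappa\varepsilon))^2\big)$ gives error at most $\eta+\kappa$, provided $\tau\le M^{-1/2}$.*

*Proof.* By Markov's inequality, some loss of the random run exceeds $\varepsilon$ with probability at most $\mathcal E_M/\varepsilon$. Otherwise the certificate applies. Convexity of total variation concludes the proof. □

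Neither statement uses the form of $p^A$. Corollary 3.2 is therefore also a finite-population theorem for any recursion satisfying A1 whose outcome withstands small KL perturbations.

## 4 Schemes that use likelihoods

A trained model also provides likelihoods, which a pool does not. Many methods use them to correct their samples toward $p_j$ (Awasthi et al., 2025; Nguyen et al., 2026). We first consider schemes that only reweight, by any rule.

**Proposition 4.1.** *Suppose that $\nu_j\le Nq_{j-1}$ pointwise for all $j$ and all runs, and that the scheme is $(\varepsilon,\eta)$-certified with $\varepsilon\le1/2$. For $\kappa\le1/e$, importance resampling from $p_0$ toward $p^A$ with*

$$n=\Big\lceil\frac{N\,(J\log N+\log(1/\kappa))}{\kappa\varepsilon}\Big\rceil$$

*candidates has total variation error at most $\eta+2\kappa$.*

A proof is given in Section B.3. For IVT, $N=e^\Delta$ and $J\log N=AB$. When $\Delta\le1$, a certificate at loss $\varepsilon$ is thus matched by $\widetilde O((1+AB)/(\kappa\varepsilon))$ samples of the base model.

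**A running example.** Let $p_0$ be uniform on $\{0,1\}^L$, with $r(x)=\sum_\ell x^\ell$ and $A=1$. The event $\{r\ge0.6L\}$ has probability $1-o(1)$ under $p^A$ and at most $e^{-L/50}$ under $p_0$. By Proposition 4.1, IVT with $\Delta\le1$ can be $(\varepsilon,1/4)$-certified only if $\varepsilon=O(Le^{-L/50})$.

**Adding Markov moves.** Moves can recover regions that a model has lost, and likelihood corrections can then restore their weight. The next assumption describes this combination.

**A2 (Corrected teachers with reversible moves).** We have $\Delta\le1$ and $\nu_j=\mu_jK_j$, where $K_j$ is a fixed $p_j$-reversible kernel. There are $N\ge1$ and $\tau\ge0$ such that, whenever $\mathrm{TV}(q_{j-1},p_{j-1})\le1/4$,

$$\mu_j(S)\le N\,(q_{j-1}\wedge p_j)(S)+\tau\qquad\text{for all }S\subseteq\mathsf X .$$

Subject to this bound, $\mu_j$ may be computed from likelihoods, critics or denoisers in any way. Clipped weights $\mu_j\propto p_j\wedge\lambda q_{j-1}$ with $\lambda\ge1$ satisfy it with $N=4\lambda$ and $\tau=0$. Importance resampling toward $p_j$ with $n$ candidates satisfies it with $N=8n$ and $\tau=(7/8)^n$.

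**Theorem 4.2.** *Assume A2, and suppose that the scheme is $(\varepsilon,\eta)$-certified at every phase, with $\varepsilon\le1$ and $\eta\le1/4$. Let $\kappa\le1/8$, and let $\phi\in(0,\kappa]$ satisfy*

$$(18N\phi+\tau)\log(1/\phi)\le\varepsilon .$$

*Then a simulated tempering algorithm samples $p^A$ with total variation error at most $\eta+4\kappa$. It uses only samples of $p_0$, reward evaluations and steps of the kernels $K_j$. The expected number of these operations is $O\big(J^5(\kappa\phi)^{-4}\log(J/\kappa)\big)$.*

The theorem and the two examples are proved in Section B.4. When $\tau=0$, one may take $1/\phi=\widetilde O(N/\varepsilon+1/\kappa)$. The same holds for importance resampling once $n$ exceeds a constant multiple of $\log(1/(\varepsilon\kappa))$.

## 5 Convergence along the tilt path with a robust learner

For the schemes above, a proof that training gives a superpolynomial gain must use something about the learner besides its loss. One measure of its sensitivity to missing or corrupted data is enough.

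**A3 (Robust learner).** There are $\eta,\zeta\in(0,1)$, $C>0$ and $n\ge1$ with the following property. Let $j\in[J]$, and let $\nu$ be any law with $\mathrm{TV}(\nu,p_j)\le\eta$. Given $j$ and $n$ independent samples from $\nu$, the learner returns, with probability at least $1-\zeta$, a denoiser satisfying $\mathcal L(p_j;\mathbf d)\le C\eta$.

Roughly, if a subpopulation of mass $\eta$ is withheld from training, the model may lose $C$ nats per withheld sequence. The condition is needed at a single scale $\eta$. It allows misspecification, and it allows the model to miss an inverse-polynomial fraction of the target.

> **Algorithm 2: Corrected tilting**
>
> 1. Start from $\mathbf d_0=\mathbf d_{p_0}$.
> 2. For $j=1,\dots,J$:
>    - Build $n$ independent examples. For each one, draw $N$ rollouts $(\sigma,x)$ from $\mathbf d_{j-1}$ and keep one with probability proportional to $p_0(x)e^{a_jr(x)}/Q_{\mathbf d_{j-1}}(\sigma,x)$.
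>    - Train $\mathbf d_j$ on the kept sequences.

We assume here that the pretrained denoiser is the exact denoiser of $p_0$, so that $p_0(x)$ can be computed by the chain rule. The later denoisers need not be consistent across orders.

**Theorem 5.1.** *Assume A3. Fix $\xi\in(0,1]$, and take $J\ge AB/\xi$ and*

$$N=\Big\lceil\frac{17\,e^{(1+5\xi)C}}{\xi\eta}\Big\rceil .$$

*Algorithm 2 makes $JnN$ reward queries. With probability at least $1-J\zeta$, the law $q_J$ generated by $\mathbf d_J$ satisfies $\mathrm{KL}(p^A\|q_J)\le C\eta$, and one further resampling step from $\mathbf d_J$ has total variation error at most $\eta$.*

The error does not grow with $J$. Training turns a data error $\eta$ into a loss $C\eta$, and resampling divides this by about $\log N$, which restores the data error to $\eta$. The exponent is optimal among all black-box algorithms.

**Proposition 5.2.** *Fix $\xi\in(0,1]$ and $\eta\in(0,1/4]$. For each $k\le L$, there is a family of rewards on $\{0,1\}^L$, with uniform base, $B=1$ and $A=k\log2+3$, for which the following hold.*

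1. *A single learner satisfies A3 on the whole family, with $n=\lceil8\log(1/\zeta)/(\xi\eta)\rceil$ and $C=(1+\xi)k\log2+\eta^{-1}\log(4/(\xi\eta))$.*
2. *Any algorithm with total variation error at most $1/4$ on the whole family needs at least $0.7\cdot2^k-1=\Omega_{\xi,\eta}(e^{C/(1+\xi)})$ reward queries.*

Finally, ordinary training satisfies A3 for well-conditioned convex models. Convexity holds, for instance, when the logits are linear in the parameters.

**Proposition 5.3.** *Let $\theta$ range over a compact convex set of diameter $D$, and let $-\log Q_{\mathbf d_\theta}(\sigma,x)$ be convex and $G$-Lipschitz in $\theta$. Suppose that for each $j$ there is $\theta_j$ with $\mathcal L(p_j;\mathbf d_{\theta_j})\le\varepsilon_{\rm app}$ and*

$$\mathcal L(p_j;\mathbf d_\theta)\ge\mathcal L(p_j;\mathbf d_{\theta_j})+\tfrac\beta2\|\theta-\theta_j\|_2^2\qquad\text{for all }\theta .$$

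*For $\eta\le\beta/(8G^2)$, averaged projected stochastic gradient descent satisfies A3 with $C=2+\varepsilon_{\rm app}/\eta$ and $n=O(G^2D^2\eta^{-2}\log(2/\zeta))$.*

The three results are proved in Sections B.5 to B.7.

In the running example, use one logit in $[0,1]$ per position. We may take $G=D=\sqrt L$, $\beta=1/6$ and $\varepsilon_{\rm app}=0$, so Algorithm 2 runs in polynomial time. Yet Algorithm 2 only reweights, and Proposition 4.1 shows that a certificate for it would require exponentially small losses. Its success on this instance cannot be deduced from its losses.

## 6 Conclusion and limitations

For sample-based schemes, and for corrected schemes with reversible moves, a loss-only guarantee is matched without training at polynomial overhead. Robustness of the learner to errors in its data is sufficient for an exponential gain over reweighting the base model.

Our simulation results concern guarantees that hold for all low-loss runs. They do not say that IVT fails in practice. They also do not cover arbitrary uses of the current denoiser, or guarantees that hold only on average over future random rewards. Theorem 5.1 concerns a corrected variant rather than IVT itself, and we have not verified A3 for deep networks. We do not claim that the polynomial exponents are optimal.

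## A Background and related work

### A.1 Comparison with the closest results

Propagation of chaos compares a particle system with the exact mean-field trajectory (Del Moral, 2004; Vuckovic, 2026). Without a stability assumption, the resulting constants can grow exponentially with the number of steps. No efficient general simulation of the exact trajectory is expected, since the problem is PSPACE-complete already for quadratic recursions (Arora et al., 1994). Theorem 3.1 compares the particles with a mixture of approximate trajectories, and obtains a polynomial bound for every recursion satisfying A1.

Its proof uses the idea that conditioning on a few samples removes correlations (Montanari, 2008; Raghavendra and Tan, 2012). Decompositions into approximate solutions of mean-field equations are known for Gibbs measures (Eldan and Gross, 2018; Coja-Oghlan and Perkins, 2019). Blanc and Valiant (2025) use related conditioning to compare statistical adversaries. The additional step here is to condition on all generations at once, while bounding how much this biases the creation of each generation.

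Algorithm 2 is essentially the algorithm of Awasthi et al. (2025), with resampling on reveal paths in place of Metropolis–Hastings. Their coarse learnability assumption requires that polynomially many clean samples give polynomial coverage outside a set of exponentially small mass. A3 instead bounds the cross-entropy at one contamination level and permits an inverse-polynomial uncovered mass. Our contribution is this analysis and the matching exponent.

### A.2 Broader related work

Foster et al. (2025) avoid sequence-level coverage through active exploration, assuming an exactly linear regularized value function. Golowich et al. (2026) take as a modelling premise that the benefit of test-time training comes from inductive bias. Sections 3 and 4 prove a statement of this kind for iterative tilting.

For Bayesian updates with unseen future observations, approximation errors need not be amplified on average (Boyen and Koller, 1998). Such guarantees fall outside Definition 2.1.

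We also use known tools. These are the link between density-ratio tails and importance sampling (Chatterjee and Diaconis, 2018), the conversion from KL to coverage (F. Chen et al., 2025), simulated tempering (Marinari and Parisi, 1992), and conductance arguments for large sets (Lovász and Simonovits, 1993).

## B Proofs

### B.1 Proof of Equation 1 and elementary lemmas

Put $v=1-\alpha_t$. The total weight that $\mathcal L$ gives to a nonempty masked set $S$ is

$$\int_0^1v^{|S|-1}(1-v)^{L-|S|}\,dv=\frac{(|S|-1)!\,(L-|S|)!}{L!}.$$

For $\ell\in S$, this is the probability that a uniform order reveals $[L]\setminus S$ first and $\ell$ next. The chain rule for KL along $\sigma$ gives the first identity in (1). The second follows from $Q_{\mathbf d_q}=\mathrm{Unif}\otimes q$.

**Lemma B.1** (Yang and Barron, 1998). *If $p\le Wq$ pointwise, then $\mathrm{KL}(p\|q)\le(2+\log W)\,\mathrm{Hel}^2(p,q)$.*

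*Proof.* With $s=\sqrt{p/q}$, it suffices to show that

$$2s^2\log s-s^2+1\le\big(2+2\max\{\log s,0\}\big)(s-1)^2 .$$

For $s\ge1$, the right side minus the left side is $(s-1)(3s-1)-2(2s-1)\log s$. This is at least $(s-1)^3/s$, because $\log s\le(s-1/s)/2$. For $s\le1$, the bound $\log s\le2(s-1)/(s+1)$ shows that the left side is at most $(1-s)^2(1+3s)/(1+s)\le2(1-s)^2$. □

**Lemma B.2.** *Let $p$ have full support. For every $\lambda>0$, importance resampling from $q$ toward $p$ with $n$ candidates has total variation error at most $p(p>\lambda q)+\lambda/n$.*

*Proof.* Let $w=p/q$ on the support of $q$, so that $\mathbb E_qw\le1$. If $p(x)\le\lambda q(x)$, Jensen's inequality shows that $x$ is returned with probability

$$n\,p(x)\,\mathbb E\frac1{w(x)+\sum_{i=2}^nw(X_i)}\ \ge\ \frac{n\,p(x)}{\lambda+n}\ \ge\ p(x)\Big(1-\frac\lambda n\Big).$$

Summing the deficits over $x$ proves the claim. □

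**Lemma B.3.** *Let $\nu(S)\le1/2$ and $\gamma\in(0,1]$. The law $q\propto\nu\,(\mathbf 1_{S^c}+\gamma\mathbf 1_S)$ satisfies $q(S)\le\gamma$ and $\mathrm{KL}(\nu\|q)\le\nu(S)\log(1/\gamma)$.*

*Proof.* The normalizer $z$ lies in $[1/2,1]$. We have $q(S)=\gamma\nu(S)/z$ and $\mathrm{KL}(\nu\|q)=\nu(S)\log(1/\gamma)+\log z$. □

### B.2 Proof of Theorem 3.1

Write $P=(P_1,\dots,P_J)$ and $P_j=(X_j^1,\dots,X_j^M)$, and let $\widehat\pi_j$ be the empirical law of $P_j$. Given $P_{<j}$, the members of $P_j$ are independent with common law

$$\widehat g_j=(\widehat\pi_{i_1}\otimes\dots\otimes\widehat\pi_{i_{T_j}})G_j .$$

**Choosing what to reveal.** A *probe of type $j$* is a tuple of independent uniform draws from $P_{i_1},\dots,P_{i_{T_j}}$. For a finite list $s$ of types, let $O_s$ consist of probes of these types, independent given $P$. Let $U_i$ be a further uniform draw from $P_i$, independent of all probes given $P$. Define

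$$\Phi(s)=\sum_{i=1}^JH(U_i\mid O_s)\in[0,Jb].$$

Set $\lambda=b/\sqrt M$ and choose $s$ to minimize $\Phi(s)+\lambda|s|$. Lists longer than $Jb/\lambda$ do worse than the empty list, so a minimizer exists and satisfies $|s|\le Jb/\lambda$. Write $O=O_s$. Each probe has entropy at most $Tb$, hence

$$H(O)\le JTb^2/\lambda .\tag{2}$$

Appending one more probe $Y$, of any type, cannot lower the objective. Therefore

$$\sum_{i=1}^JI(U_i;Y\mid O)\le\lambda .\tag{3}$$

Define the following random laws, all functions of $O$:

$$m_j=\mathrm{Law}(U_j\mid O),\qquad \bar g_j=\mathbb E[\widehat g_j\mid O],\qquad g_j=(m_{i_1}\otimes\dots\otimes m_{i_{T_j}})G_j .$$

Note that $\mathbb E m_J=\widehat q$. We show that both $g_j$ and $m_j$ are close to $\bar g_j$.

**The inputs are nearly independent.** Let $Y=(Y_1,\dots,Y_{T_j})$ be a new probe of type $j$. The triple $(Y_t,Y_{<t},O)$ has the same law as $(U_{i_t},Y_{<t},O)$. By (3),

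$$I(Y_t;Y_{<t}\mid O)\le I(U_{i_t};Y\mid O)\le\lambda .$$

Since $\mathrm{Law}(Y_t\mid O)=m_{i_t}$, the chain rule gives

$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Y\mid O)\,\Big\|\,\bigotimes_tm_{i_t}\Big)=\sum_tI(Y_t;Y_{<t}\mid O)\le T\lambda .$$

Moreover, $\mathrm{Law}(Y\mid P,O)=\bigotimes_t\widehat\pi_{i_t}$, so $\mathrm{Law}(Y\mid O)\,G_j=\bar g_j$. Data processing yields

$$\mathbb E\,\mathrm{KL}(\bar g_j\|g_j)\le T\lambda .\tag{4}$$

**A typical member is nearly unaffected.** The members of $P_j$ are independent given $P_{<j}$, so

$$\sum_{k=1}^M\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_j^k\mid O,P_{<j})\,\|\,\widehat g_j\big)=\sum_{k=1}^MI(X_j^k;O\mid P_{<j})\le I(P_j;O\mid P_{<j}).$$

Average both arguments of the divergence over $k$, and over $P_{<j}$ given $O$. The first argument becomes $m_j$ and the second becomes $\bar g_j$. By joint convexity,

$$\mathbb E\,\mathrm{KL}(m_j\|\bar g_j)\le I(P_j;O\mid P_{<j})/M .$$

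Summing over $j$ and using (2) gives

$$\sum_{j=1}^J\mathbb E\,\mathrm{KL}(m_j\|\bar g_j)\le\frac{I(P;O)}M\le\frac{JTb^2}{\lambda M}.\tag{5}$$

The triangle inequality for the Hellinger distance combines (4) and (5) into

$$\sum_{j=1}^J\mathbb E\,\mathrm{Hel}^2(g_j,m_j)\le2JT\lambda+\frac{2JTb^2}{\lambda M}=\frac{4JTb}{\sqrt M}.\tag{6}$$

**Passing to the training loss.** Let $\gamma=M^{-1/2}$, and define the run $q_j=(1-\gamma)m_j+\gamma\,\mathrm{Unif}(\mathsf X)$, with teachers $\nu_j=\Gamma_j(q_{<j})$. Then $\mathrm{TV}(q_j,m_j)\le\gamma$, which gives $\mathrm{TV}(\widehat q,\mathbb Eq_J)\le\gamma$.

By A1 and subadditivity of total variation over products, $\mathrm{TV}(\nu_j,g_j)\le\tau+T\gamma$. Hence

$$\mathrm{Hel}^2(\nu_j,q_j)\le3\big(2\tau+2T\gamma+\mathrm{Hel}^2(g_j,m_j)+2\gamma\big).$$

Finally, $\nu_j\le(|\mathsf X|/\gamma)\,q_j$, so Lemma B.1 gives $\varepsilon_j\le(b+2+\frac12\log M)\,\mathrm{Hel}^2(\nu_j,q_j)$. Sum over $j$, take expectations, and use (6) with $2T+2\le4T$. □

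### B.3 Proof of Proposition 4.1

Let $\Lambda=\log(N^J/\kappa)\ge1$, $\lambda=N\Lambda/\varepsilon$ and $S=\{p^A>\lambda p_0\}$. Then $p_0(S)\le1/\lambda$, so $\nu_1(S)\le\varepsilon/\Lambda\le1/2$.

Obtain $q_1$ from $\nu_1$ by Lemma B.3 with $\gamma=e^{-\Lambda}$, and set $q_j=\nu_j$ for $j\ge2$. All losses of this run are at most $\varepsilon$, and $q_J(S)\le N^{J-1}\gamma\le\kappa$. The certificate implies $p^A(S)\le\eta+\kappa$. Since $n\ge\lambda/\kappa$, Lemma B.2 concludes the proof. □

### B.4 Proof of Theorem 4.2

We show that the region reached by tempering has a small boundary, and then build a low-loss run confined to that region. The certificate forces the region to contain most of each target.

**The chain.** Let $Z_j=\mathbb E_{p_0}e^{a_jr}$. Fix $k\in[J]$, and suppose for now that we have $\widehat Z_0=1,\widehat Z_1,\dots,\widehat Z_k$ with $c_j:=Z_j/\widehat Z_j\in[1/2,8]$. On $\{0,\dots,k\}\times\mathsf X$, define $\pi(j,x)=c_jp_j(x)$. Then $\|\pi\|\le8(J+1)$.

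With probability $1/3$ each, the chain $R$ applies $K_j$ (with $K_0$ the identity), proposes level $j+1$, or proposes level $j-1$. Level changes are accepted by the Metropolis rule for $\pi$, and proposals outside the range are rejected. Acceptance ratios involve only $r(x)$ and the numbers $\widehat Z_j$. The chain is $\pi$-reversible.

Set $\rho=\big(\kappa\phi/(8(J+1))\big)^2$. A *trial* starts at $(0,X)$ with $X\sim p_0$ and stops with probability $\rho$ before each step. It succeeds if it stops at level $k$ and has not been at level $0$ at any positive time. Its expected length is at most $1/\rho$.

Let $t_0$ be the hitting time of level $0$, and set $u(y)=\mathbb E_y(1-\rho)^{t_0}$. Reversing paths shows that

$$\mathbb P\big(\text{the trial succeeds at }(k,x)\big)=\rho\,c_k\,p_k(x)\,u(k,x).\tag{7}$$

**A set with small boundary.** We have $u=1$ on level $0$, and $u=(1-\rho)Ru$ elsewhere. Therefore

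$$\frac12\sum_{y,y'}\pi(y)R(y,y')\big(u(y)-u(y')\big)^2=\langle1-u,\ Ru-u\rangle_\pi\le\rho\|\pi\| .$$

Let $F(S)=\sum_{y\in S,\,y'\notin S}\pi(y)R(y,y')$. By the Cauchy–Schwarz inequality,

$$\int_0^1F(\{u>v\})\,dv=\frac12\sum_{y,y'}\pi(y)R(y,y')\,|u(y)-u(y')|\le\|\pi\|\sqrt\rho\le\kappa\phi .$$

Hence some $v\in(1-\kappa,1)$ gives a set $S=\{u>v\}$ with $F(S)\le\phi$. Write $S_j$ for its slice at level $j$, and note that $S_0=\mathsf X$.

The edge from $(j-1,x)$ to $(j,x)$ carries flow at least $p_j(x)/(6e)$. The edge from $(j,x)$ to $(j,x')$ carries flow at least $p_j(x)K_j(x,x')/6$. Thus, for $j\in[k]$,

$$p_j(S_{j-1}\setminus S_j)+\sum_{x\in S_j}p_j(x)K_j(x,S_j^c)\le17\phi .\tag{8}$$

**A run confined to $S$.** We construct inductively a run with losses at most $\varepsilon$ and $q_j(S_j^c)\le\phi$. The latter bound holds for $q_0$.

Suppose that the run is built up to phase $j-1$. It can be completed with zero losses, so the certificate gives $\mathrm{TV}(q_{j-1},p_{j-1})\le1/4$. The bound of A2 thus applies, and it extends to $[0,1]$-valued functions by integrating over level sets.

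Apply it to $x\mapsto K_j(x,S_j^c)$. Bound $q_{j-1}\wedge p_j$ by $q_{j-1}$ outside $S_{j-1}$, and by $p_j$ inside. With (8), this gives

$$\nu_j(S_j^c)\le N(\phi+17\phi)+\tau\le\frac{\varepsilon}{\log(1/\phi)}\le\frac12 .$$

Lemma B.3, applied to $S_j^c$ with $\gamma=\phi$, produces the required $q_j$.

The certificate now gives $p_k(S_k^c)\le\eta+\phi$. Therefore

$$\bar u:=\mathbb E_{p_k}u(k,X)\ge(1-\kappa)(1-\eta-\phi)\ge1-\eta-2\kappa\ge\tfrac12 .$$

By (7), a trial succeeds with probability $f=\rho c_k\bar u\ge\rho/4$. Given success, its endpoint has law $p_k\,u(k,\cdot)/\bar u$. Both this law and $p_k$ dominate $p_k\,u(k,\cdot)$, so their total variation distance is at most $1-\bar u\le\eta+2\kappa$.

**Estimating the normalizers.** We proceed over $k=1,\dots,J$, maintaining $c_j\in[5/6,5/2]$ for $j<k$. Provisionally set $\widehat Z_k=\widehat Z_{k-1}$. Since $1\le Z_k/Z_{k-1}\le e$, this gives $c_k\in[1/2,8]$, and the analysis above applies.

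By a Chernoff bound, $O(\rho^{-1}\log(J/\kappa))$ trials give an estimate $\widehat f\in[\frac45f,\frac65f]$, except with probability $\kappa/J$. Multiply $\widehat Z_k$ by $\widehat f/\rho$. The new value of $c_k$ is $f/(\widehat f\,\bar u)\in[5/6,5/2]$, as required.

Finally, run up to $O(\rho^{-1}\log(1/\kappa))$ trials with $k=J$ and return the first success. If there is none, or if some estimate $\widehat f$ was zero, return an arbitrary sequence. Failure of an estimate and absence of a success each add at most $\kappa$ to the error. The expected cost is $O(J\rho^{-2}\log(J/\kappa))$, which is the stated bound. □

**The two examples of A2.** Write $q=q_{j-1}$ and $p=p_j$. If $\mathrm{TV}(q,p_{j-1})\le1/4$, then $\|q\wedge p\|\ge3/(4e)\ge1/4$. For clipped weights, the claim follows from $q\wedge p\le p\wedge\lambda q\le\lambda(q\wedge p)$.

For resampling, let $w=p/q$. Since $\mathbb E_q\min\{1,w\}\ge1/4$, we have $q(w\ge1/8)\ge1/8$. The total weight of the candidates is therefore at least $1/8$, except with probability $(7/8)^n$. The probability that this holds and $x$ is returned is at most $n\,q(x)\min\{1,8w(x)\}\le8n\,(q\wedge p)(x)$.

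### B.5 Proof of Theorem 5.1

Let $\Pi_j=\mathrm{Unif}\otimes p_j$. Phase $j$ performs importance resampling from $Q:=Q_{\mathbf d_{j-1}}$ toward $\Pi_j$. Suppose that $\mathrm{KL}(\Pi_{j-1}\|Q)\le C\eta$. This holds for $j=1$, where the divergence is zero.

Write the divergence as a sum of the nonnegative terms $\Pi_{j-1}\log(\Pi_{j-1}/Q)-\Pi_{j-1}+Q$. With $\lambda=e^{1+(1+5\xi)C}$, we obtain

$$\Pi_{j-1}(\Pi_{j-1}>\lambda Q)\le\frac{C\eta}{\log\lambda-1}=\frac{\eta}{1+5\xi}.$$

We have $\Pi_j\le e^\xi\Pi_{j-1}$, and $(1+\xi)e^\xi\le1+5\xi$ on $[0,1]$. Hence

$$\Pi_j(\Pi_j>e^\xi\lambda Q)\le\frac{\eta}{1+\xi}.$$

Since $(1+\xi)e^{1+\xi}\le17$, we also have $e^\xi\lambda/N\le\xi\eta/(1+\xi)$. By Lemma B.2, the law of each kept sequence is within $\eta$ of $p_j$.

The $n$ examples are independent given the past. By A3 and (1), $\mathrm{KL}(\Pi_j\|Q_{\mathbf d_j})\le C\eta$ except with conditional probability $\zeta$. A union bound completes the induction.

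Data processing gives $\mathrm{KL}(p^A\|q_J)\le C\eta$. The same resampling estimate, with $\Pi_J$ in place of both $\Pi_{j-1}$ and $\Pi_j$, proves the last claim. □

### B.6 Proof of Proposition 5.2

For $z\in\{0,1\}^k$, let $S_z$ be the set of sequences with prefix $z$, and let $r_z=\mathbf 1_{S_z}$.

**The learner.** List the prefixes whose empirical frequency is at least $\xi\eta/2$. There are at most $2/(\xi\eta)$ of them. Return the exact denoiser of $q$, the equal mixture of $p_0$ and the uniform law on sequences with a listed prefix. If the list is empty, take $q=p_0$. Outside $S_z$ we always have $p_j\le p_0\le2q$.

If $p_j(S_z)\ge(1+\xi)\eta$, then $\nu(S_z)\ge\xi\eta$. By a Chernoff bound, $z$ is listed except with probability $e^{-n\xi\eta/8}\le\zeta$. In that case $p_j/q\le4/(\xi\eta)$ everywhere.

Otherwise, the bound $p_j/q\le2^{k+1}$ on $S_z$ gives $\mathrm{KL}(p_j\|q)\le\log2+(1+\xi)\eta k\log2$. In both cases the divergence is at most $C\eta$.

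**The lower bound.** We have $p^A(S_z)\ge e^3/(e^3+1)>0.95$, so a correct algorithm returns a point of $S_z$ with probability at least $0.7$. Suppose that it makes at most $m$ queries. Fix its randomness and run it on the zero reward. Its queries and its output involve at most $m+1$ prefixes. For every other $z$, it behaves identically on $r_z$ and misses $S_z$. Averaging over $z$ and the randomness gives $(m+1)2^{-k}\ge0.7$. □

### B.7 Proof of Proposition 5.3

Attach an independent uniform order to each sample, and write $f_\theta=-\log Q_{\mathbf d_\theta}$. We use the standard guarantee for convex $G$-Lipschitz losses on a set of diameter $D$ (Zinkevich, 2003; Cesa-Bianchi et al., 2004). With probability at least $1-\zeta$, the averaged iterate $\widehat\theta$ satisfies

$$\mathbb E_\nu\big[f_{\widehat\theta}-f_{\theta_j}\big]\le O\Big(GD\sqrt{\log(2/\zeta)/n}\Big).$$

Choose $n$ so that the right side is at most $\eta/2$. Let

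$$E=\mathcal L(p_j;\mathbf d_{\widehat\theta})-\mathcal L(p_j;\mathbf d_{\theta_j})=\mathbb E_{p_j}\big[f_{\widehat\theta}-f_{\theta_j}\big].$$

The integrand is bounded in absolute value by $G\|\widehat\theta-\theta_j\|_2\le G\sqrt{2E/\beta}$. Changing the measure from $\nu$ to $p_j$ therefore gives

$$E\le\frac\eta2+2\eta G\sqrt{2E/\beta}\le\frac\eta2+\frac E2+\frac{4\eta^2G^2}\beta .$$

Since $\eta\le\beta/(8G^2)$, we obtain $E\le2\eta$. Hence $\mathcal L(p_j;\mathbf d_{\widehat\theta})\le\varepsilon_{\rm app}+2\eta=C\eta$. □
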